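\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathrm{Pa}}

\begin{document}

\begin{frontmatter}

\title{Pointwise stability tests for self-damped switched functional differential networks: a characterization of the admissible graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparison tests for nonlinear delay systems require a weight vector that serves for all states at once. We determine the networks on which, at the price of a fixed margin, the weights may be chosen separately at each state, time and mode. The systems considered have bounded delay and scalar, uniformly self-damped nodes whose right-hand sides have bounded continuous derivatives. Time and the switching signal are treated as one additional input. The only obstruction is a \emph{gated core}: a strongly connected subgraph in which every cycle has two vertices with a common input. If the graph has no gated core and its in-degrees are at most $\Delta$, then a uniform bound below $1/(2^\Delta-1)$ on the spectral radii of the pointwise gain matrices implies global exponential stability under arbitrary switching. This threshold is independent of the number of nodes and of the delay, and it cannot be doubled. Every graph with a gated core carries a smooth delay-free switched system with nilpotent gain matrices and a nonconstant periodic solution. For time-invariant subsystems, a large average dwell time restores the criterion exactly when no core is gated by the state variables alone.
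\end{abstract}
\end{frontmatter}

\section{Introduction}

The comparison principle is a standard source of delay-independent stability criteria for nonlinear functional differential equations (FDEs). Son and Ngoc \cite{SN} developed it for switched time-varying systems. They majorize each subsystem, on the whole state space, by a positive linear system, and require a positive weight vector for which the damping dominates the couplings. A vector common to all modes gives global exponential stability under arbitrary switching. Mode-dependent vectors give it under an average dwell time (ADT) condition \cite{HM}. In both cases the weights must not depend on the state. Global bounds on the couplings are also the starting point of the Lipschitz-matrix criterion of \cite{BW} and of the nonlinear small-gain theorems of \cite{DRW,TWJ}.

One would like instead to test each linearization separately, with whatever weights suit it. Passing from such pointwise information to global stability is the problem of Markus and Yamabe \cite{MY} and, when absolute values of the derivatives are used, of LaSalle \cite{LaSalle}; see also \cite{CGM}. In general this passage fails. Vector fields with everywhere Hurwitz Jacobian can have periodic orbits in dimension at least four \cite{BL} and, as was shown recently, in dimension three \cite{CR}. Jacobian criteria that use the interaction graph are available under sign hypotheses \cite{AS,DJB}. To our knowledge, the graphs on which a pointwise test is valid for couplings of arbitrary sign, with delays and switching, have not been identified.

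The purpose of this paper is to identify them, for networks of scalar, uniformly self-damped nodes with bounded delay and bounded continuous derivatives. The answer depends on the presence of a \emph{gated core} (Definition \ref{def:core}). On a graph without one, a uniform pointwise gain bound below $1/(2^\Delta-1)$, where $\Delta$ is the largest in-degree, implies exponential stability under arbitrary switching. On a graph with one, even zero pointwise gain does not. For time-invariant subsystems we also determine when a dwell time repairs this failure. Finally, among thresholds depending only on $\Delta$, ours is within a factor of two of the best.

The graph notion has a precedent in another field. Tselentis and Baumeler \cite{TB} introduced \emph{siblings-on-cycles} graphs to study quantum causal structures, and our autonomous gated cores are the strongly connected graphs of this kind. We use two of their ideas. Along a cycle without siblings the side inputs can be set independently, and cycles with siblings can be blocked by product couplings in which each parent selects one child. The quantitative selection of inputs, the volume estimate, the periodic solutions and the sharpness result are the contributions of this paper.

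Section 2 contains the stability criterion, its converse and the resulting classification. Section 3 applies them to particular topologies, and Section 4 estimates the best threshold. Examples and a conclusion follow in Sections 5 and 6.

We write $\underline n=\{1,\dots,n\}$ and $\R_+=[0,\infty)$. The space $\R^n$ carries the maximum norm, and $\mathcal C=C([-h,0],\R^n)$ the supremum norm. For a trajectory $x$, we put $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. Absolute values and inequalities of vectors and matrices are entrywise, $\ll$ means strict inequality in every entry, and $\rho$ is the spectral radius. For a functional on $\mathcal C$, $D_j$ denotes the partial Fr\'echet derivative with respect to $\varphi_j$. In a directed graph, $j$ is a \emph{parent} of $i$ if $j\to i$ is an edge. Cycles are directed and simple unless stated otherwise, and a loop is a cycle of length one. Subgraphs need not be induced.

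\section{Main results}

Consider the switched system
\begin{equation}\label{sys}
\dot x_i(t)=f_{\sigma(t),i}\big(t,x_i(t),x_t\big),\qquad i\in\underline n,\quad t\ge0 .
\end{equation}
The signal $\sigma$ belongs to the set $\Sigma_+$ of right-continuous maps $\R_+\to\underline N$ with finitely many jumps on each bounded interval. The subset $\Sigma_{\tau_a,N_0}$ consists of the signals having at most $N_0+t/\tau_a$ jumps in $(0,t]$ for every $t$. We assume the following.

\medskip
\noindent(A1) Each $f_{k,i}(t,u,\varphi)$ is continuous on $\R_+\times\R\times\mathcal C$, satisfies $f_{k,i}(t,0,0)=0$, and has bounded continuous derivatives with respect to $u$ and $\varphi$.

\noindent(A2) There is $d>0$ such that $\partial_uf_{k,i}\le-d$ everywhere.
\medskip

Here $u$ and $\varphi$ are independent variables. The argument $u$ carries the self-damping, and all couplings, including instantaneous ones, enter through $\varphi$. By (A1), solutions exist globally and are unique \cite{HVL}. The system is \emph{globally exponentially stable} (GES) over $\Sigma\subset\Sigma_+$ if there are $M,\alpha>0$ such that $\|x(t)\|\le Me^{-\alpha t}\|x_0\|$ for all $t\ge0$, $x_0\in\mathcal C$ and $\sigma\in\Sigma$.

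\begin{definition}\label{def:gain}
The pointwise gain matrix $V_k(t,x,\varphi)$ has the entries
\[
v_{ij}=\frac{\|D_jf_{k,i}(t,x_i,\varphi)\|}{|\partial_uf_{k,i}(t,x_i,\varphi)|}.
\]
The pointwise gain of \eqref{sys} is $\kappa(f)=\sup\rho\big(V_k(t,x,\varphi)\big)$, the supremum being taken over $k\in\underline N$, $t\ge0$, $x\in\R^n$ and $\varphi\in\mathcal C$.
\end{definition}

By (A1) and (A2), the row sums of all gain matrices are bounded by some $L\ge1$.

A \emph{network graph} is a directed graph $G$ on $\{0,1,\dots,n\}$, loops allowed, in which $0$ has no parent. The vertex $0$ represents the pair $(t,\sigma(t))$, and $i$ is called \emph{driven} if $0\to i$. We call \eqref{sys} a \emph{system on} $G$ if $f_{k,i}$ depends on $\varphi_j$ only when $j\to i$, and on $(t,k)$ only when $i$ is driven. Dependence on $u$ does not count as a loop. Let $\Pa(i)$ be the set of parents of $i$, possibly including $0$, and put
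\[
\Delta_i=|\Pa(i)|,\qquad \Delta=\max_i\Delta_i,\qquad \Lambda_i=2^{\Delta_i}-1,\qquad \Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_n).
\]
We assume throughout that $\Delta\ge1$.

\begin{definition}\label{def:core}
A gated core of $G$ is a strongly connected subgraph $H$, with at least one edge, such that every cycle of $H$ contains two distinct vertices which have a common parent in $H$ or are both driven. The core is autonomous if every cycle of $H$ contains two distinct vertices with a common parent in $H$.
\end{definition}

A gated core has no loops and does not contain the vertex $0$. Our first result is the stability criterion.

\begin{theorem}\label{th:main}
Let $G$ have no gated core, and let \eqref{sys} be a system on $G$ satisfying (A1) and (A2). Suppose that, for some $\mu<1$,
\begin{equation}\label{test}
\rho\big(\Lambda V_k(t,x,\varphi)\big)\le\mu\qquad\text{for all }k,t,x,\varphi .
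\end{equation}
This holds in particular if $\kappa(f)<1/(2^\Delta-1)$. Then \eqref{sys} is GES over $\Sigma_+$. More precisely,
\begin{equation}\label{est}
\|x_t\|\le Me^{-\alpha(t-t_0)}\|x_{t_0}\|,\qquad t\ge t_0\ge0,
\end{equation}
where
\begin{equation}\label{const}
c=\frac{1-\mu}{4n}\Big(\frac{1-\mu}{4L}\Big)^{n-1},\qquad M=\frac1{c(1-c)},\qquad \alpha=\frac{c}{h+d^{-1}\ln2}.
\end{equation}
\end{theorem}

\noindent\textit{Proof.} \textit{Step 1: reduction.} Write $\omega=(t,k)\in X_0:=\R_+\times\underline N$. By (A2), the equation $f_{k,i}(t,u,\varphi)=0$ has exactly one root $u=g_i(\omega,\varphi)$. The function $g_i$ is continuous, depends only on the variables indexed by $\Pa(i)$, and satisfies $g_i(\omega,0)=0$. By the implicit function theorem it is $C^1$ in $\varphi$, and
\begin{equation}\label{Dg}
\big(\|D_jg_i(\omega,\varphi)\|\big)_{i,j}=V_k\big(t,g(\omega,\varphi),\varphi\big).
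\end{equation}
In particular, $g_i$ is $L$-Lipschitz in $\varphi$.

Let $\bar d$ bound all $|\partial_uf_{k,i}|$. Along a solution, the mean value theorem gives $\dot x_i=d_i(t)\big(g_i(t,\sigma(t),x_t)-x_i\big)$ with $d\le d_i(t)\le\bar d$. Hence
\begin{equation}\label{voc}
x_i(t)=e^{-\int_{t_0}^td_i}\,x_i(t_0)+\int_{t_0}^td_i(s)e^{-\int_s^td_i}\,g_i(s,\sigma(s),x_s)\,ds .
\end{equation}
The right-hand side is a convex combination of $x_i(t_0)$ and values of $g_i$.

By a \emph{box} we mean a product $I=I_1\times\dots\times I_n$ of compact intervals containing $0$. Let $|I_j|$ be the length of $I_j$, and let $w(I)=\sum_j|I_j|$. Let $\Gamma(I)=\prod_i\Gamma_i(I)$ be the smallest box containing $g(\omega,\varphi)$ for all $\omega$ and all $I$-valued $\varphi\in\mathcal C$. The map $\Gamma$ preserves inclusions.

\medskip
\textit{Step 2: selection of inputs.} Let $F$ be a bounded real function on a product $\prod_{j\in Q}X_j$ of $q$ nonempty sets. Suppose that
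\[
\sup F-\inf F>(2^q-1)\delta,\qquad \delta\ge0 .
\]
We claim that some nonempty $P\subset Q$ has the following property. For every $j\in P$ there are $z^-,z^+\in\prod_{l\in P}X_l$, which agree outside the coordinate $j$, such that
\begin{equation}\label{gap}
\inf F(z^+,\cdot)-\sup F(z^-,\cdot)>\delta .
\end{equation}
The dot stands for the coordinates in $Q\setminus P$.

For $P\subset Q$, let $O(P)$ be the supremum of $\sup F(z,\cdot)-\inf F(z,\cdot)$ over $z\in\prod_{l\in P}X_l$. Then $O(Q)=0$. Suppose that the property fails for $P$ at the index $j$. For any two points $(z^\pm,y^\pm)$ with the same coordinates in $P\setminus\{j\}$,
\begin{align*}
F(z^+,y^+)&\le\inf F(z^+,\cdot)+O(P)\le\sup F(z^-,\cdot)+\delta+O(P)\\
&\le F(z^-,y^-)+\delta+2O(P).
\end{align*}
Thus $O(P\setminus\{j\})\le2O(P)+\delta$. If the property failed for every nonempty $P$, then $q$ successive deletions would give $O(\emptyset)\le(2^q-1)\delta$, contrary to the hypothesis. The claim follows.

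\medskip
\textit{Step 3: some side of every box shrinks.} Let $I\ne\{0\}$ be a box, $r_j=|I_j|$ and $J=\{j:r_j>0\}$. We prove that
\begin{equation}\label{shrink}
|\Gamma_i(I)|\le\mu r_i\qquad\text{for some }i\in J .
\end{equation}
Assume the contrary, and put $X_j=C([-h,0],I_j)$ for $j\in\underline n$. For each $i\in J$ we then have $\Delta_i\ge1$. Step 2, applied to $g_i$ with $Q=\Pa(i)$ and $\delta=\mu r_i/\Lambda_i$, gives a nonempty set $P_i\subset\Pa(i)$.

Inequality \eqref{gap} forces $z^+\ne z^-$, so $P_i\subset J\cup\{0\}$. Moreover $P_i\ne\{0\}$, because $\inf g_i(\omega,\cdot)\le0\le\sup g_i(\omega,\cdot)$ for every $\omega$. Hence every vertex has a parent in the subgraph of $G$ with vertex set $J$ and edges $j\to i$, $j\in P_i\setminus\{0\}$.

Take a strong component of this subgraph that no edge enters from outside. It has at least one edge, and it is not a gated core. It therefore contains a cycle $i_1\to\dots\to i_m\to i_1$ such that
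\[
P_{i_1},\dots,P_{i_m}\ \text{ are pairwise disjoint.}
\]
With indices modulo $m$, we have $i_{l-1}\in P_{i_l}$. Let $z_l^\pm$ be the points given by \eqref{gap} for $g_{i_l}$ and $j=i_{l-1}$.

For $s\in[0,1]^m$, define $z(s)\in X_0\times\dots\times X_n$ as follows. On the block $P_{i_l}$ it agrees with $z_l^\pm$, except that its coordinate $i_{l-1}$ moves affinely from that of $z_l^-$ to that of $z_l^+$ as $s_l$ runs from $0$ to $1$. This is consistent because the blocks are disjoint. The other coordinates are fixed arbitrarily. In particular, the coordinate $0$ does not depend on $s$. Put
\[
\Phi_l(s)=\Lambda_{i_l}\,g_{i_l}(z(s))/r_{i_l},\qquad l\in\underline m .
\]
The map $\Phi$ is $C^1$. By \eqref{gap} there are numbers $a_l,b_l$ with $b_l-a_l>\mu$ such that $\Phi_l\le a_l$ on the face $s_l=0$ and $\Phi_l\ge b_l$ on the face $s_l=1$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, a continuous map with these boundary inequalities takes every value in $\prod_l[a_l,b_l]$. Consequently,
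\begin{equation}\label{vol}
\mu^m<\mathrm{vol}\,\Phi([0,1]^m)\le\int_{[0,1]^m}|\det D\Phi(s)|\,ds .
\end{equation}

On the other hand, two elements of $X_j$ are at distance at most $r_j$. By \eqref{Dg},
\[
\Big|\frac{\partial\Phi_l}{\partial s_{p+1}}(s)\Big|\le r_{i_l}^{-1}\,\Lambda_{i_l}v_{i_li_p}\,r_{i_p},\qquad l,p\in\underline m,
\]
where all the $v_{ij}$ are entries of a single gain matrix $V$, depending on $s$. The matrix on the right is similar to a principal submatrix of the nonnegative matrix $\Lambda V$, so its spectral radius is at most $\mu$. After a cyclic permutation of the columns, all eigenvalues of $D\Phi(s)$ therefore have modulus at most $\mu$. Thus $|\det D\Phi|\le\mu^m$. This contradicts \eqref{vol} and proves \eqref{shrink}.

\medskip
\textit{Step 4: a uniform form of \eqref{shrink}.} We show that for every box $I$,
\begin{equation}\label{unif}
|I_i|-|\Gamma_i(I)|\ge2c\,w(I)\qquad\text{for some }i .
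\end{equation}
This is clear for $I=\{0\}$. Otherwise put $\varepsilon=(1-\mu)/(4L)$, order the side lengths as $r_{(1)}\ge\dots\ge r_{(n)}$, and set $r_{(n+1)}=0$. Let $p$ be the first index with $r_{(p+1)}<\varepsilon r_{(p)}$. Let $\tilde I$ be the box obtained by keeping the $p$ longest sides and replacing the others by $\{0\}$.

By \eqref{shrink}, one of the retained indices $i$ satisfies $|\Gamma_i(\tilde I)|\le\mu r_i$. Setting the discarded components of an $I$-valued history to zero changes $g_i$ by at most $L\varepsilon r_i$. Hence
\[
|\Gamma_i(I)|\le(\mu+2L\varepsilon)r_i=\tfrac12(1+\mu)r_i .
\]
Since $r_i\ge\varepsilon^{n-1}w(I)/n$, we obtain \eqref{unif}.

\medskip
\textit{Step 5: decay.} What remains is a monotone iteration of the kind used in small-gain theory; compare \cite{DRW}. Let $R=\|x_{t_0}\|$ and $I^0=[-R,R]^n$. Let $I^{p+1}$ be the smallest box containing $I^0\cup\Gamma(I^p)$. These boxes increase, so
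\[
|I^p_i|\le|I_i^{p+1}|\le2R+|\Gamma_i(I^p)|\qquad\text{for all }i .
\]
By \eqref{unif}, $w(I^p)\le R/c$. The closure $I^*$ of their union is thus a box with $w(I^*)\le R/c$. It contains the values of $x_{t_0}$, and $\Gamma(I^*)\subset I^*$ by continuity.

Now let $I$ be any box such that $\Gamma(I)\subset I$ and $x_{t_0}$ is $I$-valued. Put $e(t)=\max_{t_0-h\le s\le t}\mathrm{dist}(x(s),I)$. Projecting $x_s$ onto $I$ shows that $\mathrm{dist}(g_i(s,\sigma(s),x_s),I_i)\le Le(s)$. By \eqref{voc}, $e(t)\le\bar dL\int_{t_0}^te(s)\,ds$, so $e\equiv0$ by Gronwall's inequality.

The values of $g_i$ in \eqref{voc} therefore lie in $\Gamma_i(I)$. Put $T=h+d^{-1}\ln2$. For $t\ge t_0+T$, formula \eqref{voc} shows that $x_t$ takes its values in
\[
I'=\tfrac12\big(I+\Gamma(I)\big).
\]
We have $\Gamma(I')\subset\Gamma(I)\subset I'$, and $w(I')\le(1-c)w(I)$ by \eqref{unif}. Iterating from $I^*$ gives
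\[
\|x_t\|\le c^{-1}(1-c)^{\lfloor(t-t_0)/T\rfloor}R,
\]
which implies \eqref{est}. \hfill$\square$

\begin{remark}{\rm
Put $A=\mathrm{diag}(\partial_uf_{k,i})$ and $B=(\|D_jf_{k,i}\|)$. Then $B$ is the matrix of variations of the linearized delay kernel, and $\rho(\Lambda V)<1$ is equivalent to
\[
(A+\Lambda B)\xi\ll0\qquad\text{for some }\xi\gg0 .
\]
This is the type of inequality used in \cite{SN}, with the margin $\Lambda$ inserted. In Theorem \ref{th:main} the vector $\xi$ may depend on $k,t,x,\varphi$, with no restriction on its rate of change. The two criteria are complementary: when constant weights exist, \cite{SN} needs neither the margin nor a hypothesis on the graph.
}\end{remark}

The next theorem shows that the graph hypothesis cannot be weakened, however small the pointwise gain is.

\begin{theorem}\label{th:conv}
Let $G$ have a gated core $H$. Then there is a $C^\infty$ delay-free system on $G$,
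\begin{equation}\label{ode}
\dot x=-x+g_{\sigma(t)}(x),
\end{equation}
which satisfies (A1) and (A2), for which every matrix $|Dg_k(x)|$ is nilpotent, and which has a nonconstant periodic solution under a periodic signal $\sigma\in\Sigma_+$. If $H$ is autonomous, the system can be chosen with a single mode.
\end{theorem}

\noindent\textit{Proof.} Label the vertices of $H$ by $1,\dots,m$, and let $P_i\ne\emptyset$ be the set of parents of $i$ in $H$. Put $U=\emptyset$ if $H$ is autonomous. Otherwise let $U$ be the set of driven vertices of $H$. Outside $H$ we set $g_{k,i}=0$ and $x_i\equiv0$.

\medskip
\textit{Step 1: the form of the system.} Let $p$ be the $m$-periodic function equal to $e^{-t}/(1-e^{-m})$ on $[0,m)$. Put $p_*=p(m-0)>0$, so that $p(0)=p_*+1$. For $i\ne j$ define
\[
W_{ij}=p\big([\,i-j-\tfrac14,\ i-j+\tfrac14\,]\big).
\]
For fixed $j$, these are pairwise disjoint compact subintervals of $(p_*,p_*+1)$. We shall choose smooth functions $a_{ij}\ge0$ supported in $W_{ij}$ and put, for $k\in\underline m$,
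\begin{equation}\label{prod}
g_{k,i}(x)=\begin{cases}0,& i\in U\text{ and }k\ne i,\\[2pt] \prod_{j\in P_i}a_{ij}(x_j),&\text{otherwise.}\end{cases}
\end{equation}
This is a smooth version of the selection rule in \cite[Definition 5]{TB}. It defines a system on $G$ satisfying (A1) and (A2), which is independent of $k$ if $U=\emptyset$.

Row $i$ of $Dg_k(x)$ vanishes unless $x_j\in W_{ij}$ for all $j\in P_i$. If $i\in U$, it also vanishes unless $k=i$. So the rows of two distinct vertices cannot both be nonzero if these vertices have a common parent or both lie in $U$. By Definition \ref{def:core}, the graph of $|Dg_k(x)|$ has no cycle, and this matrix is nilpotent.

\medskip
\textit{Step 2: the form of the solution.} Call $i$ \emph{simple} if $i\notin U$ and $|P_i|=1$. Definition \ref{def:core} has two consequences.
\begin{itemize}
\item[(a)] No cycle consists of simple vertices only, since its vertices would have distinct sole parents.
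\item[(b)] If $j\in P_i$ is simple, then its parent is not $i$. Otherwise the vertices of the cycle $i\to j\to i$ would need a common parent. This could only be $i$, but $H$ has no loops.
\end{itemize}

Let $\sigma(t)=i$ on $T_i=[i-\frac12,i+\frac12)+m\mathbb Z$. Fix a smooth function $b$ of integral one, positive on $(-1,1)$ and zero elsewhere. For small $\delta>0$, let $u_i$ be the $m$-periodic extension of the pulse $\delta^{-1}b((t-i)/\delta)$. It is supported in $S_i=[i-\delta,i+\delta]+m\mathbb Z$.

For a periodic input $u$, denote by
\begin{equation}\label{K}
(Ku)(t)=\int_0^\infty e^{-s}u(t-s)\,ds
\end{equation}
the periodic solution of $\dot x=-x+u$. For period $m$ we have $(Ku)(t)=\int_0^mp(t-s)u(s)\,ds$. We construct the solution in the form
\begin{equation}\label{ansatz}
x_i=K(u_i+e_i),\qquad e_i\ge0,\qquad \int_0^me_i(t)\,dt=O(\delta).
\end{equation}
Here $e_i=0$ if $i$ is not simple. If $i$ is simple with parent $j$, then $e_i$ is $m$-periodic and supported in $S_j$.

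Let $j\in P_i$, and suppose that $x_j$ has this form. Then $x_j$ is bounded uniformly in $\delta$, and $x_j(t)=p(t-j)+O(\delta)$ uniformly outside $S_j$. Hence, for small $\delta$,
\begin{equation}\label{window}
x_j(t)\in W_{ij}\quad\Longrightarrow\quad t\in T_i\cup S_j .
\end{equation}
By (b), the input of $x_j$ vanishes on $T_i$, so $x_j$ is a strictly decreasing exponential on $[i-\frac12,i+\frac12)$.

For one chosen parent $j$ of $i$, define $a_{ij}$ by
\[
a_{ij}(x_j(t))=u_i(t),\qquad |t-i|\le\delta,
\]
and by zero elsewhere. For small $\delta$ this function is smooth and supported in $W_{ij}$. Also
\[
\int_\R a_{ij}(y)\,dy=\int_{i-\delta}^{i+\delta}u_i(t)x_j(t)\,dt=O(1).
\]
For any other parent $j$, let $a_{ij}$ be a fixed cutoff supported in $W_{ij}$ and equal to one near $p(i-j)$. For small $\delta$ these choices give
\begin{equation}\label{match}
g_{\sigma(t),i}(x(t))=u_i(t),\qquad t\in T_i .
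\end{equation}

\medskip
\textit{Step 3: closing the construction.} First put $x_i=Ku_i$ for all vertices that are not simple. By (a), the simple vertices can then be treated in an order in which each comes after its parent.

Let $i$ be simple with parent $j$. Define $a_{ij}$ as in Step 2, and let $e_i(t)=a_{ij}(x_j(t))$ on $S_j$ and $e_i=0$ elsewhere. We must verify the bound in \eqref{ansatz}. For $|s|\le1$,
\[
x_j(j+\delta s)=p_*+\int_{-1}^sb+O(\delta).
\]
Since $W_{ij}$ is compact in $(p_*,p_*+1)$, there is $s_0<1$, independent of small $\delta$, such that this value can lie in $W_{ij}$ only for $|s|\le s_0$. On that interval $\dot x_j=\delta^{-1}b(s)-x_j\ge c_0/\delta$, with $c_0>0$ independent of $\delta$. Therefore
\[
\int_0^me_i(t)\,dt\le\frac{\delta}{c_0}\int_\R a_{ij}(y)\,dy=O(\delta).
\]
This defines $x_i$ in the form \eqref{ansatz}. By \eqref{window} and \eqref{match}, it satisfies the $i$th equation of \eqref{ode}.

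All $x_j$ are now defined, and Step 2 supplies the functions $a_{ij}$ for the remaining vertices $i$. For such a vertex, $g_{\sigma(t),i}(x(t))$ vanishes outside $T_i$. If $i\in U$, this follows from \eqref{prod}. If $i$ has at least two parents, it follows from \eqref{window}, because the sets $S_j$ are disjoint. Together with \eqref{match}, this gives $g_{\sigma(t),i}(x(t))=u_i(t)$ for all $t$. Thus $x$ is a nonconstant periodic solution. \hfill$\square$

\medskip
Combining the two theorems divides all network graphs into three classes.

\begin{theorem}\label{th:class}
Let $G$ be a network graph, and let $\mathcal F(G)$ be the set of systems on $G$ which satisfy (A1), (A2) and $\kappa(f)<1/(2^\Delta-1)$.
\begin{itemize}
\item[(I)] If $G$ has no gated core, every system in $\mathcal F(G)$ is GES over $\Sigma_+$.
\item[(II)] Suppose that $G$ has a gated core but no autonomous one. Then every system in $\mathcal F(G)$ with time-invariant subsystems is GES over $\Sigma_{\tau_a,N_0}$ for all $N_0\ge0$ and $\tau_a>(\ln M)/\alpha$. Here $M,\alpha$ are given by \eqref{const} with $\mu=(2^\Delta-1)\kappa(f)$. Some such system, with $\kappa(f)=0$, is not GES over $\Sigma_+$.
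\item[(III)] If $G$ has an autonomous gated core, then $\mathcal F(G)$ contains a time-invariant system with one mode and $\kappa(f)=0$ which is not GES.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} Part (I) is Theorem \ref{th:main}. The gain matrices of \eqref{ode} are the matrices $|Dg_k(\varphi(0))|$, so Theorem \ref{th:conv} gives (III) and the last assertion of (II).

For the rest of (II), delete the edges leaving $0$. The resulting graph has no gated core, and each subsystem is a system on it. Applying \eqref{est} between consecutive switching times yields
\[
\|x_t\|\le M^{1+N_0+t/\tau_a}e^{-\alpha t}\|x_0\|,
\]
which decays exponentially when $\tau_a>(\ln M)/\alpha$. \hfill$\square$

\section{Application to particular network topologies}

Let $G^\circ$ be the simple undirected graph on $\underline n$ obtained from $G$ by deleting the vertex $0$ and the loops and ignoring directions.

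\begin{corollary}\label{cor:safe}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] Some vertex lies on every cycle of $G$ of length at least two.
\item[(b)] The graph $G^\circ$ has no triangle, and any two of its cycles share at most one vertex.
\item[(c)] The graph $G^\circ$ is bipartite, with at most two vertices in one part.
\end{itemize}
Then $G$ has no autonomous gated core. Consequently, every system in $\mathcal F(G)$ with time-invariant subsystems is GES under the ADT condition of Theorem \ref{th:class}. If at most one vertex is driven, every system in $\mathcal F(G)$ is GES over $\Sigma_+$.
\end{corollary}

\noindent\textit{Proof.} Suppose that $H$ is an autonomous gated core.

(a) The distinguished vertex $a$ lies in $H$, and $H-a$ is acyclic. Order the vertices of $H$ with $a$ first and so that all edges of $H-a$ point forward. Put $j_0=a$, and let $j_{l+1}$ be the earliest parent of $j_l$ in $H$. The sequence $j_1,j_2,\dots$ decreases until it reaches $j_m=a$, and so traces a cycle backwards. The parents of $j_0$ are not earlier than $j_1$. For $1\le l<m$, the parents of $j_l$ lie in $[j_{l+1},j_l)$. These sets are disjoint, a contradiction.

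In cases (b) and (c), $H$ has no cycle of length two, because a common parent of its vertices would create a triangle in $G^\circ$.

(b) Take a cycle $C$ of $H$, and let $j$ be a common parent of two of its vertices. If $j\notin C$, we obtain a second undirected cycle sharing at least two vertices with $C$. So $j\in C$. For the same reason $C$ has no chord. The two vertices are therefore the neighbours of $j$ on $C$, and one of them forms a cycle of length two with $j$, a contradiction.

(c) By (a), we may assume that the small part has two vertices $a,b$. Each other vertex of $H$ has exactly one parent and one child. Any cycle has the form $a\to i\to b\to j\to a$, and no two of these four vertices have a common parent. This is again a contradiction.

If at most one vertex is driven, every gated core is autonomous. The stability assertions now follow from Theorem \ref{th:class}. \hfill$\square$

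\medskip
Case (a) covers an arbitrary feedforward network closed through one node. Case (b) covers chains, trees and rings of length at least four, with coupling in both directions. Delayed self-couplings are allowed in all three cases.

\begin{corollary}\label{cor:unsafe}
If $G$ contains a triangle or a complete bipartite graph $K_{3,3}$ with all edges present in both directions, then $G$ is of class (III). In particular, a network consisting of two layers, completely coupled to each other in both directions, is of class (III) if and only if both layers have at least three nodes.
\end{corollary}

\noindent\textit{Proof.} In the triangle, any two vertices have the third as a common parent. In $K_{3,3}$, with parts $\{1,2,3\}$ and $\{1',2',3'\}$, keep the edges $i\to i'$ and $i'\to j$ for $j\ne i$. This subgraph is strongly connected. Each of its cycles contains two unprimed vertices $i,j$, and they have the common parent $l'$, where $l\notin\{i,j\}$. The last assertion follows by combining this with Corollary \ref{cor:safe}(c). \hfill$\square$

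\begin{remark}{\rm
For an autonomous core, all eigenvalues of the Jacobian of \eqref{ode} equal $-1$ at every point. Markus--Yamabe fields with periodic orbits were already constructed in \cite{BL,CR}. Theorems \ref{th:main} and \ref{th:conv} show exactly which interaction graphs admit such a field of the form $-x+g(x)$, with $g(0)=0$ and with $|Dg|$ bounded and everywhere nilpotent.
}\end{remark}

\section{Application to single-loop networks: sharpness of the threshold}

Let $\kappa_\Delta$ be the supremum of the numbers $\kappa$ such that (A1), (A2) and $\kappa(f)<\kappa$ imply GES over $\Sigma_+$ on all graphs without a gated core and with in-degrees at most $\Delta$. Theorem \ref{th:main} and the equation $\dot x=-x+x(t-h)$ give $\kappa_1=1$. Networks of the type in Corollary \ref{cor:safe}(a) show that the exponential dependence on $\Delta$ is unavoidable.

\begin{theorem}\label{th:sharp}
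For every $\Delta\ge2$,
\[
\frac1{2^\Delta-1}\le\kappa_\Delta\le\frac2{2^\Delta}.
\]
More precisely, let $2^{1-\Delta}<\kappa<1$. Then, for some $h>0$, there is a time-invariant system with one mode, on a graph with $\Delta$ nodes and no gated core, which satisfies (A1), (A2) and $\kappa(f)\le\kappa$ and has a nonconstant periodic solution.
\end{theorem}

\noindent\textit{Proof.} The lower bound is Theorem \ref{th:main}. For the example, take the edges $l\to j$ for $1\le l<j\le\Delta$ and $j\to1$ for $1\le j\le\Delta$. No vertex is driven, the in-degrees are at most $\Delta$, and every cycle passes through $1$. By Corollary \ref{cor:safe}, there is no gated core.

\medskip
\textit{Step 1: the couplings.} We use the recursion of the reflected Gray code \cite{Knuth}. On $[0,1]^\Delta$ define
\[
F_1=s_1,\qquad F_j=s_j+\big(\tfrac12-s_j\big)F_{j-1},\quad 2\le j\le\Delta .
\]
Then $0\le F_j\le1$, $F_j(0,\dots,0)=0$ and $F_j(0,\dots,0,1)=1$. Moreover,
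\begin{equation}\label{gray}
\Big|\frac{\partial F_\Delta}{\partial s_1}\Big|\le2^{1-\Delta},\qquad \frac{\partial F_j}{\partial s_j}=1-F_{j-1}.
\end{equation}

Choose $\varepsilon\in(0,\frac14)$ and a smooth nondecreasing function $s$ such that $s=0$ on $(-\infty,\varepsilon]$, $s=1$ on $[1-\varepsilon,\infty)$ and $2^{1-\Delta}s'\le\kappa$. Let $\chi$ be smooth, positive on $(-\varepsilon,\varepsilon)$ and zero elsewhere. Put
\[
q_1(y)=F_\Delta\big(s(y_1),\dots,s(y_\Delta)\big),\qquad q_j(y)=\chi(1-y_{j-1})\prod_{l<j-1}\chi(y_l),\quad j\ge2 .
\]
The system is
\begin{equation}\label{rings}
\dot x=-x+q(y),\qquad y_1=x_1(t-\ell),\qquad y_j=b_j\big((x_j)_t\big)\quad(j\ge2).
\end{equation}
Here $\ell$ is fixed so that $e^{1-\ell}<\varepsilon$. The $b_j$ will be smooth functionals with bounded derivative and $b_j(0)=0$. Then (A1) and (A2) hold.

Let $j\ge2$ and $\nabla q_j(y)\ne0$. Then $(s(y_1),\dots,s(y_{j-1}))=(0,\dots,0,1)$. Hence $F_{j-1}=1$, and $\partial q_1/\partial y_j=0$ by \eqref{gray}. Every cycle other than the loop contains an edge $j\to1$ with $j\ge2$ and an edge entering $j$, so its weight in the gain matrix is zero. It follows that $\rho(V)=|\partial q_1/\partial y_1|\le\kappa$, for any choice of the $b_j$.

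\medskip
\textit{Step 2: the first component.} We prescribe smooth $T$-periodic functions $y_2^*,\dots,y_\Delta^*$ with values in $[0,1]$, where $T$ is large. Let $y_\Delta^*=1$ on $[1,\ell]$ and $y_\Delta^*=0$ on $[\ell+1,T]$. For $2\le j<\Delta$, let $y_j^*$ be a spike which equals one at $t_j=T-j$ and is supported, modulo $T$, within distance $\eta<\frac12$ of $t_j$.

With $K$ as in \eqref{K}, the map
\[
x\mapsto K\big[q_1\big(x(\cdot-\ell),y_2^*,\dots,y^*_\Delta\big)\big]
\]
is a $\kappa$-contraction on the continuous $T$-periodic functions. Its fixed point $x_1^*$ has values in $[0,1]$. Put $y_1^*=x_1^*(\cdot-\ell)$.

If the spikes are omitted, the fixed point satisfies $\dot x\le-x+\kappa x(t-\ell)$ on $[\ell+1,T]$. By comparison, $x(t)\le e^{-\nu(t-\ell-1)}$ there, where $\nu>0$ solves $\nu+\kappa e^{\nu\ell}=1$. So there is $T_0>\ell+1$, independent of $T$, such that $x<\varepsilon/2$ on $[T_0,T]$.

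Fix $T>2T_0+\ell+\Delta$. Restoring the spikes changes the contraction, and hence its fixed point, by $O(\eta)$ in the supremum norm. For small $\eta$ we thus have $x_1^*<\varepsilon$ on $[T_0,T]$, that is,
\begin{equation}\label{quiet}
0\le y_1^*<\varepsilon\qquad\text{on }[T_0+\ell,\ T+\ell].
\end{equation}
Modulo $T$, this interval contains $[0,\ell]$ and all the $t_j$. In particular, $q_1(y^*)=1$ on $[1,\ell]$, and so
\[
y_1^*(2\ell)=x_1^*(\ell)\ge1-e^{1-\ell}>1-\varepsilon .
\]

\medskip
\textit{Step 3: the other components.} The function $q_2(y^*(t))$ is positive at $t=2\ell$. By \eqref{quiet}, it is supported modulo $T$ in $[\ell,T_0+\ell]$. For $j\ge3$, the function $q_j(y^*(t))$ is positive at $t_{j-1}$ and is supported in the spike of $y_{j-1}^*$.

Thus each $q_j(y^*)$, $j\ge2$, is nonnegative, not identically zero, and supported in an arc shorter than half a period. Its first Fourier coefficient is therefore nonzero. The same holds for $x_j^*=K[q_j(y^*)]$, since $K$ divides this coefficient by $1+2\pi\mathrm i/T$.

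Take $h=T$ and define
\[
Z(\psi)=\int_{-T}^0\psi(\theta)e^{-2\pi\mathrm i\theta/T}\,d\theta .
\]
Then $Z((x_j^*)_t)=z_je^{2\pi\mathrm it/T}$ with $z_j\ne0$. Choose a smooth real function $\beta_j$, compactly supported in $\mathbb C\setminus\{0\}$, such that $\beta_j(z_je^{2\pi\mathrm it/T})=y_j^*(t)$. Set $b_j=\beta_j\circ Z$. Then $x^*$ is a nonconstant periodic solution of \eqref{rings}. \hfill$\square$

\section{Illustrative examples}

In the first example Theorem \ref{th:main} applies, although no constant weight vector exists for any single mode.

\begin{example}{\rm
Let $N=2$, let $h>0$ be arbitrary, and write $y=x(t-h)$. Consider
\[
\dot x_1=-x_1+\frac{(-1)^{\sigma(t)}}9\,\psi(y)y_2,\qquad \dot x_2=-x_2+\frac{y_1}{9\psi(y)},
\]
where
\[
\psi(y)=\exp\Big(3\sin\frac{\ln(1+y_1^2+y_2^2)}{300}\Big).
\]
Only node $1$ is driven, $\Delta=3$, and there is no gated core. The quantity $|y_j\,\partial_l\ln\psi|$ is at most $0.01$ for $j\ne l$ and at most $0.02$ for $j=l$. Since $e^3<21$,
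\[
v_{11},v_{22}\le\frac{0.21}9,\qquad v_{12}\le\frac{1.02\,\psi}9,\qquad v_{21}\le\frac{1.02}{9\psi}.
\]
Hence $\kappa(f)\le1.23/9<1/7$, and the system is GES under arbitrary switching.

A comparison test as in \cite{SN} would provide $\xi\gg0$ such that, at each constant history $r\xi$ with $r>0$, the delayed terms are smaller in modulus than $r\xi$. Along this ray $\psi$ takes both values $e^{3}$ and $e^{-3}$. We would get $e^3\xi_2<9\xi_1$ and $e^3\xi_1<9\xi_2$, which is impossible.
}\end{example}

The second example exhibits all three classes on three nodes.

\begin{example}{\rm
Take the edges $1\to2$, $2\to1$, $1\to3$, $3\to1$ and $3\to2$. Every cycle passes through $1$. If only node $3$ is driven, the graph is of class (I) with $\Delta=2$. Under (A1) and (A2), the condition $\kappa(f)<1/3$ then gives GES under arbitrary switching.

If nodes $1$ and $2$ are driven instead, the cycle $1\to2\to1$ is a gated core and the graph is of class (II). Here even a linear system shows the failure. In \eqref{ode}, take $g_1(x)=(4x_2,0,0)^\top$ and $g_2(x)=(0,4x_1,0)^\top$, so that $\kappa(f)=0$. If the modes alternate at unit intervals, the monodromy matrix of $(x_1,x_2)$ is
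\[
e^{-2}\begin{bmatrix}1&4\\4&17\end{bmatrix},
\]
whose spectral radius exceeds $17e^{-2}>2$.

Adding the single edge $2\to3$ moves the graph to class (III), whichever nodes are driven.
}\end{example}

\section{Conclusion}

For networks of scalar self-damped nodes satisfying (A1) and (A2), a sufficiently small pointwise gain guarantees exponential stability under arbitrary switching exactly when the graph has no gated core. For time-invariant subsystems under a large average dwell time, only autonomous cores obstruct the test. The best threshold for in-degree $\Delta$ lies between $1/(2^\Delta-1)$ and $2/2^\Delta$, whatever the number of nodes and the delay. We have not determined its exact value for $\Delta\ge2$, nor the computational complexity of detecting a gated core.

\end{document}
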